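\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hR}{\hat{R}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\noindent
{\large How Far an Apparent Paradox Can Go: The Error Rates Attainable from a Partially Classified Sample in Two-Class Normal Discrimination}

\bigskip\noindent
\begin{center}
Claude\\
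Autonomous unpublished manuscript
\end{center}
{\bf Abstract:}

\medskip\noindent
Ahfock and McLachlan showed that a partially classified sample can yield a better classifier than a completely classified one if the chance of a missing label depends on the entropy of the feature. Their gain is a constant factor in an excess error rate of order $1/n$. We determine how large the gain can be over all mechanisms that withhold labels independently from one observation to the next. The setting is that of two normal classes with a common covariance matrix, fixed dimension $p$, and a compact parameter set with nonempty interior. For a nondecreasing positive sequence $t_n$, a mechanism not varying with $n$ can yield an expected excess error rate $O(e^{-t_n})$ if and only if $\sum t_n/n^2<\infty$. Thus $\exp(-n/\log^2n)$ is attainable and $\exp(-n/\log n)$ is not. Each attainable rate is achieved by a continuous, rapidly oscillating function of the entropy that is arbitrarily close to the logistic model, and one classifier serves for all of these mechanisms. If the mechanism may be tuned to $n$ and withholds an expected proportion of at most $\gamma_0\le1/2$ of the labels, then the excess error rate can be exponentially small in probability. The optimal exponent is $2h(\gamma_0)/p$, where $h$ is the binary entropy function. We also obtain the sharp trade-off when one mechanism has to serve several sample sizes.

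\section{Introduction}

A partially classified sample consists of $n$ feature vectors, only some of which have known class labels. When the labels are missing completely at random, their absence can only make the Bayes' rule harder to estimate. For two normal classes with a common covariance matrix, O'Neill (1978) measured the loss against the completely classified sample, for which the expected excess error rate is of order $1/n$ (Efron, 1975).

Ahfock and McLachlan (2020) modelled the missing-label indicators within the framework of Rubin (1976). They took the probability of a missing label to be logistic in the entropy of the posterior class probabilities or, for their calculations, in the squared discriminant function. They found that the Fisher information about the discriminant coefficients $\bbeta$ is
\begin{equation}
\bI_{\rm PC}^{(\rm full)}(\bbeta)=\bI_{\rm CC}(\bbeta)-\gamma\bI_{\rm CC}^{(\rm clr)}(\bbeta)+\bI_{\rm PC}^{(\rm miss)}(\bbeta).
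\label{eq:am}
\end{equation}
The three terms are the information in the completely classified sample, that lost with the labels, and that gained from the indicators. The gain can exceed the loss, and their tabulated asymptotic relative efficiencies are as high as 40. The analysis has since been taken further by Lyu (2022), extended to general and misspecified models by Wang, Wu and McLachlan (2026), and extended to several classes by Setoudehtazangi and McLachlan (2026). These studies concern smooth mechanisms, which alter the constant in a rate of order $1/n$.

Here we ask which rates are possible when the mechanism is unrestricted. Throughout, $p$ is fixed, the parameter set is compact with nonempty interior, and the observations, together with their indicators, are independent and identically distributed. Theorem 1 states that, for nondecreasing $t_n>0$, an expected excess error rate $O(e^{-t_n})$ is attainable under some fixed mechanism exactly when
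\begin{equation}
\sum_{n=1}^\infty t_n/n^2<\infty .
\label{eq:series}
\end{equation}
The lower bound holds at almost every parameter value and covers mechanisms that depend on the label itself. The construction needs only an arbitrarily small, continuous but oscillating, perturbation of the logistic model. Theorem 2 treats mechanisms tuned to the sample size, with the excess error rate measured in probability. There the series in (\ref{eq:series}) reappears as a finite sum, whose sharp bound is twice the entropy of one indicator divided by $p$.

Several related ideas should be acknowledged. Yan, Chaudhuri and Javidi (2016) exploited a labeller's abstentions in active learning. Ma et al.\ (2018) and Barak-Pelleg and Berend (2026) studied a teacher who knows the parameter, inspects the whole sample, and selects a subset for a given learner. Our mechanisms see one observation at a time. It is known that a signal freely designed for a given observation time can convey a parameter with exponentially small error; see Burnashev and Kutoyants (2001) and the account in Kutoyants (2009). The chain of inequalities in the proof of Theorem 2(a) is adapted from the converse for priority encoding transmission of Albanese et al.\ (1996), and Theorem 2(b) uses Shannon's random coding argument in its pairwise independent form (Gallager, 1968). The mutual information between two samples, used for Theorem 1(a), is the predictive information of Bialek, Nemenman and Tishby (2001). What is new, as far as we know, is the criterion (\ref{eq:series}) and the fact that both lower bounds are met by mechanisms that see nothing but the entropy of a feature.

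\section{Two-Class Normal Discrimination}

Let the feature vector $\bY$ have the $N_p(\bmu_i,\bSigma)$ distribution in class $C_i$, which has prior probability $\pi_i$ $(i=1,2)$. The label $Z$ is 1 for $C_1$ and 0 for $C_2$. The parameter $\btheta=(\pi_1,\bmu_1,\bmu_2,\bSigma)$ ranges over a known compact set $\Theta$ with nonempty interior, on which $0<\pi_1<1$, $\bmu_1\ne\bmu_2$, and $\bSigma$ is positive definite. The marginal density of $\bY$ is denoted by $f_{\btheta}$.

Write $\bx=(1,\by^T)^T$. The posterior log odds of $C_1$ are $d=d(\by;\bbeta)=\bbeta^T\bx$, where $\bbeta=(\beta_0,\bbeta_1^T)^T$ and
$$\bbeta_1=\bSigma^{-1}(\bmu_1-\bmu_2),\qquad \beta_0=\log(\pi_1/\pi_2)-\tfrac12(\bmu_1+\bmu_2)^T\bbeta_1 .$$
For a unit vector $\bv$, let $R_{\bv}$ be the rule that chooses $C_1$ when $\bv^T\bx>0$. The Bayes' rule is $R_{\bu}$, where $\bu=\bu(\btheta)=\bbeta/|\bbeta|$. Any rule $R$, linear or not, has excess error rate
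\begin{equation}
\cE(R;\btheta)=\int_{\{R\ne R_{\bu}\}}|\tanh(d/2)|\,f_{\btheta}(\by)\,d\by .
\label{eq:excess}
\end{equation}
We put $\cU=\{\pm\bu(\btheta):\btheta\in\Theta\}$, and we measure distance up to sign by
$$\delta(\bu,\bv)=\min(|\bu-\bv|,|\bu+\bv|).$$

The letters $c$ and $C$ stand for positive constants that may change from line to line. They depend on $\Theta$ and on quantities held fixed in a proof, but never on $\btheta$ or the sample size. By compactness, $c\le|\bbeta_1|\le|\bbeta|\le C$ and $f_{\btheta}+|\nabla f_{\btheta}|\le Ce^{-c|\by|^2}$. For $\bb\in\bbeta(\Theta)$, the variable $\bb^T\bx$ has a density bounded by $C$. The density of $|d|$ has total variation at most $C$ and is at least $c$ on $[0,2]$. The three lemmas in this section and the next are proved in the Appendix.

\hd{Lemma 1.} {\it For all $\btheta,\btheta'\in\Theta$, unit vectors $\bv$, rules $R$, and $\eps>0$:

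(i) $\cE(R_{\bv};\btheta)\le C|\bv-\bu(\btheta)|^2$;

(ii) $\cE(R;\btheta)+\cE(R;\btheta')\ge c|\bu(\btheta)-\bu(\btheta')|^2$;

(iii) the set $\{\btheta\in\Theta:|\bu(\btheta)-\bv|\le\eps\}$ has Lebesgue measure at most $C\eps^p$.}

\section{Mechanisms for Missing Class Labels}

Let $M_j$ be 1 if the $j$th label is missing and 0 otherwise, with realized value $m_j$. A {\it mechanism} is a measurable function $q$ with values in $[0,1]$. Under it the records $W_j=(\bY_j,Z_j,M_j)$ are independent, and
$$\pr\{M_j=1\mid\by_j,z_j\}=q(\by_j,z_j;\btheta).$$
The expected proportion of missing labels is $\gamma(\btheta)=E_{\btheta}(M_1)$. The partially classified sample consists of $W^n=(W_1,\ldots,W_n)$ with $Z_j$ deleted whenever $M_j=1$. Trained rules are measurable functions of this sample. Our lower bounds remain valid for rules that are given all of $W^n$ and know the function $q$.

The entropy of the posterior probabilities is a strictly decreasing function of $|d|$. We therefore call a mechanism {\it entropy-based} if it has the form $q=Q(|d|)$. The model analysed by Ahfock and McLachlan (2020) is
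\begin{equation}
Q_{\bxi}(s)=\frac{\exp(\xi_0+\xi_1s^2)}{1+\exp(\xi_0+\xi_1s^2)} .
\label{eq:logistic}
\end{equation}

Our mechanisms are built from periodic functions of $K\log|d|$, with $K$ large. The logarithm is used because
$$K\log|d|=K\log|\bu^T\bx|+K\log|\bbeta| .$$
The length of $\bbeta$, which is irrelevant to classification, then enters only as a phase. The next lemma shows that directions much more than $1/K$ apart give nearly uncorrelated oscillations.

\hd{Lemma 2.} {\it Fix $c_0>0$. Let $g$ be continuously differentiable with $|g|+|\nabla g|\le\Gamma e^{-c_0|\by|^2}$. Let $\bu,\bv\in\cU$, let $A,B$ be real, and suppose that
$$\Lambda=|A+B|+\max(|A|,|B|)\,\delta(\bu,\bv)>0 .$$
Then}
$$\Big|\int g(\by)\exp\{\ii A\log|\bu^T\bx|+\ii B\log|\bv^T\bx|\}\,d\by\Big|\le C\Gamma\Lambda^{-1/2}.$$

Under an entropy-based mechanism the indicators cannot distinguish $\bu$ from $-\bu$. We use the observed labels for this purpose alone. Put
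$$S(\bv)=n^{-1}\sum_{j=1}^n(1-m_j)(2z_j-1)\,{\rm sign}(\bv^T\bx_j).$$
The {\it oriented rule} formed from $\bv$ is $R_{\bv}$ if $S(\bv)\ge0$, and $R_{-\bv}$ otherwise.

\hd{Lemma 3.} {\it Let $q$ be entropy-based with $\sup_\Theta\gamma(\btheta)\le\bar\gamma<1$. With probability at least $1-Ce^{-cn}$, the oriented rule formed from $\bv$ has excess error rate at most $C\delta(\bu,\bv)^2$ for all unit vectors $\bv$ simultaneously. The constants depend only on $\Theta$ and $\bar\gamma$.}

\section{Attainable Error Rates for a Fixed Mechanism}

In this section the mechanism does not vary with $n$, and $(t_n)$ denotes a nondecreasing sequence of positive numbers.

\hd{Theorem 1 (Main Result).} {\it
(a) Suppose that $\sum t_n/n^2=\infty$. For every mechanism and every sequence of trained rules $\hR_n$, the set of $\btheta\in\Theta$ at which
$$E_{\btheta}\{\cE(\hR_n;\btheta)\}=O(e^{-t_n})$$
has Lebesgue measure zero.

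(b) There is one sequence of trained rules $\hR_n$, depending only on $\Theta$, with the following property. Let $\sum t_n/n^2<\infty$, $\bxi\in\mathbb{R}^2$, and $0<\eta<1$. Then there is a continuous function $\psi$ on $[0,\infty)$, bounded in absolute value by $\eta$ and vanishing outside $[0,\eta]$, such that $q=Q_{\bxi}(|d|)+\psi(|d|)$ is a mechanism under which
$$\sup_{\btheta\in\Theta}E_{\btheta}\{\cE(\hR_n;\btheta)\}\le e^{-t_n}$$
for all sufficiently large $n$.}

\hd{Remark 1.} The rate $\exp\{-n/(\log n)^{1+\eps}\}$ is thus attainable for every $\eps>0$, whereas $\exp(-n/\log n)$ is not. In particular, no fixed mechanism gives an exponential rate. Since $\bxi$ and $\eta$ are arbitrary, the proportion of missing labels in (b) can be as small as desired. The classifier is not told $\bxi$, $\psi$, or $(t_n)$.

\hd{Proof of Theorem 1(a).} Suppose that the set has positive measure. Then there are a constant $C_0$ and a set $\Theta_0$ of positive measure on which $E_{\btheta}\{\cE(\hR_n;\btheta)\}\le C_0e^{-t_n}$ for all $n$. Give $\btheta$ the uniform distribution on $\Theta_0$, and let $I_n=I(\btheta;W^n)$ be the Shannon mutual information. The Kullback--Leibler divergences between the laws of $(\bY,Z)$ are bounded on $\Theta$, and $M$ is binary. Hence
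$$I_1\le I(\btheta;\bY,Z)+\log2<\infty,\qquad I_n\le nI_1 .$$

Split $W^{2n}$ into two halves $X$ and $X'$ of size $n$. They are independent given $\btheta$, so that $I(\btheta;X'\mid X)=I_n-I(X;X')$. The chain rule gives
$$I(X;X')=2I_n-I_{2n}.$$
Along powers of two these nonnegative quantities telescope:
\begin{equation}
\sum_{k=0}^{m-1}\frac{2I_{2^k}-I_{2^{k+1}}}{2^{k+1}}=I_1-2^{-m}I_{2^m}\le I_1\qquad(m\ge1).
\label{eq:tel}
\end{equation}

We next show that accurate classification makes $I(X;X')$ large. Put $\eps=e^{-t_n/3}$, which tends to zero since the series diverges. Let $\hR$ and $\hR'$ be the rules trained from $X$ and $X'$. By Markov's inequality, each has excess error rate above $\eps^2$ with probability at most $C_0\eps$. Let $F$ be the event that some single point of $\Theta$ gives both rules an excess error rate of at most $\eps^2$. Under the joint law $P$ of $(X,X')$, we have $P(F)\ge1-2C_0\eps\ge1/2$ for large $n$.

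Under the product $P^*$ of the marginal laws, $X$ and $X'$ are generated from independent parameters $\btheta$ and $\btheta'$. Suppose that $F$ occurs and that $\cE(\hR;\btheta)$ and $\cE(\hR';\btheta')$ are both at most $\eps^2$. Two applications of Lemma 1(ii) give $|\bu(\btheta)-\bu(\btheta')|\le C\eps$. By Lemma 1(iii),
$$P^*(F)\le2C_0\eps+C\eps^p\le C\eps .$$
Applying the data processing inequality to the indicator of $F$, we obtain for large $n$
\begin{equation}
2I_n-I_{2n}\ge P(F)\log\{1/P^*(F)\}-\log2\ge t_n/6-C .
\label{eq:pred}
\end{equation}
From (\ref{eq:tel}) and (\ref{eq:pred}), $\sum_k2^{-k}t_{2^k}<\infty$. As $(t_n)$ is nondecreasing, this is equivalent to (\ref{eq:series}), a contradiction. \hfill$\square$

\hd{Proof of Theorem 1(b).} Fix a smooth function $\chi$ with values in $[0,1]$ that is 1 on $[1/4,3/4]$ and 0 outside $[1/8,7/8]$. Write $\chi_{a,w}(s)=\chi\{(s-a)/w\}$.

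\medskip\noindent{\it The classifier.} For each integer $L\in[\sqrt n,n]$, let $\mathcal B_L\subset\bbeta(\Theta)$ be an $e^{-2L}$-net of $\bbeta(\Theta)$ with at most $Ce^{2(p+1)L}$ points. For $a\in\{0,1/n,\ldots,1\}$, $w\in\{1/n,\ldots,1\}$, and $\bb\in\mathcal B_L$, define
\begin{equation}
T(L,a,w,\bb)=\frac1n\sum_{j=1}^nm_j\,\chi_{a,w}(|\bb^T\bx_j|)\exp\{-\ii e^L\log|\bb^T\bx_j|\},
\label{eq:T}
\end{equation}
and put $\sigma=\sigma(L,w)=(wL/n)^{1/2}+L/n$. Each summand has modulus at most 1 and is nonzero with probability at most $Cw$, whatever the mechanism. Bernstein's inequality, applied to the real and imaginary parts, gives a constant $\kappa$ depending only on $\Theta$ such that
\begin{equation}
\pr\{|T-ET|>\kappa\sigma\}\le4e^{-(2p+4)L}.
\label{eq:bern}
\end{equation}
Call $(L,a,w,\bb)$ {\it significant} if $|T|\ge2\kappa\sigma$. Select a significant quadruple with the largest $L$, and let $\hR_n$ be the oriented rule formed from $\bb/|\bb|$. If none is significant, use any fixed rule.

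\medskip\noindent{\it The mechanism.} Put
$$L_k=\lceil t_{2^{k+1}}\rceil+\lceil2^k/k^2\rceil,\qquad K_k=e^{L_k}.$$
By (\ref{eq:series}), $\sum2^{-k}L_k<\infty$. We can therefore choose $\omega_k\ge1$, tending to infinity so slowly that
$$w_k=\omega_k^3\,2^{-k}L_k$$
is summable. Note that $w_k\ge k^{-2}$. Let $a_k=\sum_{l>k}w_l$ and $\chi_k=\chi_{a_k,w_k}$. The intervals $J_k=[a_k,a_k+w_k]$ have disjoint interiors and accumulate only at zero. Define $\psi(0)=0$ and
\begin{equation}
\psi(s)=\sum_{k\ge k_0}\omega_k^{-1}\chi_k(s)\cos(K_k\log s)\qquad(s>0).
\label{eq:psi}
\end{equation}
Here $k_0$ is so large that $\sum_{k\ge k_0}w_k\le\eta$ and that, for all $k\ge k_0$, we have $L_{k+1}\ge L_k+1$ and
$$\omega_k^{-1}\le\min\big\{\eta,\ \min_{[0,1]}Q_{\bxi},\ \min_{[0,1]}(1-Q_{\bxi})\big\}.$$
Then $\psi$ is continuous, has the stated size and support, and $0\le Q_{\bxi}+\psi\le1$. Also $\sup_\Theta\gamma(\btheta)<1$, since $\psi(s)=0$ for $s>1$.

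\medskip\noindent{\it The mean of $T$.} Write $K=e^L$, allow $\bb$ to be any point of $\bbeta(\Theta)$, and put
$$H(s)=\chi_{a,w}(|s|)\exp(-\ii K\log|s|).$$
Expanding each cosine in (\ref{eq:psi}),
\begin{equation}
\begin{split}
ET={}&\int f_{\btheta}\,Q_{\bxi}(|d|)\,H(\bb^T\bx)\,d\by\\
&+\sum_{l\ge k_0}\sum_{\pm}\frac1{2\omega_l}\int f_{\btheta}\,\chi_l(|d|)\,e^{\pm\ii K_l\log|d|}\,H(\bb^T\bx)\,d\by .
\end{split}
\label{eq:mean}
\end{equation}
Up to a constant factor of modulus one, each integral has the form in Lemma 2 with $\bv=\bb/|\bb|$ and $B=-K$. The amplitudes are smooth because the cut-off functions vanish near zero. In the first integral, $A=0$ and $\Gamma\le Cn$, so it is at most $CnK^{-1/2}$ in modulus. In the term $(l,\pm)$, we have $A=\pm K_l$ and $\Gamma\le Cnl^2$.

Call the term $(l,\pm)$ {\it negligible} if its value of $\Lambda$ is at least $\max(K,K_l)^{1/2}$. Such a term has modulus at most $Cnl^2K^{-1/8}K_l^{-1/8}$, and $\sum l^2K_l^{-1/8}<\infty$. The first integral and all the negligible terms thus contribute at most
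\begin{equation}
Cne^{-L/8}=o(\sigma).
\label{eq:negl}
\end{equation}
This holds uniformly as $n\to\infty$, because $L\ge\sqrt n$ and $\sigma\ge n^{-1/2}$.

If $\delta(\bu,\bb/|\bb|)\ge K^{-1/2}$, every term is negligible. Hence, for large $n$,
\begin{equation}
|ET|<\kappa\sigma\qquad\mbox{whenever}\qquad\delta(\bu,\bb/|\bb|)\ge e^{-L/2}.
\label{eq:null}
\end{equation}

Now let $2^k\le n<2^{k+1}$ with $k$ large, so that $\sqrt n\le L_k=o(n)$. Take $L=L_k$. As $w_k\ge k^{-2}$, there are grid values $a$ and $w\ge w_k/4$ for which $[a,a+w]$ lies in the middle half of $J_k$. First take $\bb=\bbeta$. Every term other than $(k,+)$ has $|A+B|\ge\max(K,K_l)/2$ and is negligible. The term $(k,+)$ equals
$$(2\omega_k)^{-1}E\{\chi_{a,w}(|d|)\}\ge cw_k/\omega_k=c\,\omega_k^2\,2^{-k}L_k ,$$
whereas $\sigma\le2\omega_k^{3/2}2^{-k}L_k$. Thus $|ET|/\sigma\to\infty$, uniformly in $\btheta$. The function $H$ has Lipschitz constant at most $CnK$. Replacing $\bbeta$ by the nearest point of $\mathcal B_L$ therefore changes $ET$ by at most $Cn/K=o(\sigma)$. So, for large $n$,
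\begin{equation}
|ET|\ge3\kappa\sigma\quad\mbox{for some quadruple in the search with }L=L_k .
\label{eq:alt}
\end{equation}

\medskip\noindent{\it The error rate.} By (\ref{eq:bern}) and a union bound, outside an event of probability $Cn^2e^{-2L_k}$ we have $|T-ET|\le\kappa\sigma$ for all quadruples with $L\ge L_k$. In that case (\ref{eq:alt}) shows that the selected quadruple has $L\ge L_k$, and (\ref{eq:null}) shows that it has $\delta(\bu,\bb/|\bb|)<e^{-L_k/2}$. By Lemma 3,
$$E_{\btheta}\{\cE(\hR_n;\btheta)\}\le Ce^{-L_k}+Cn^2e^{-2L_k}+Ce^{-cn}\le Ce^{-L_k}.$$
Since $L_k-t_n\ge2^k/k^2\to\infty$, this is at most $e^{-t_n}$ for large $n$. \hfill$\square$

\hd{Remark 2.} The construction shows why the series arises. To reach accuracy $e^{-t_n}$ at sample sizes near $n=2^k$, the mechanism reserves a band of entropy values whose probability is somewhat greater than $t_n/n$. These bands are disjoint, so their probabilities must be summable over $k$. Part (a) shows that no way of reusing the same observations at different scales escapes this restriction.

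\section{Optimal Exponents for a Tuned Mechanism}

We now let the mechanism depend on a scale $N$ for the sample size, and we look for sharp constants. Let $h(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$. Fix
$$0<\gamma_0\le\tfrac12,\qquad0<\nu_1<\cdots<\nu_r,\qquad0=\rho_0<\rho_1<\cdots<\rho_r,$$
and put $n_i=\lceil\nu_iN\rceil$. We consider mechanisms $q_N$ with $\sup_\Theta\gamma(\btheta)\le\gamma_0$, and rules $\hR_{N,i}$ that know $q_N$ and are trained from the first $n_i$ observations. The aim is that
\begin{equation}
\sup_{\btheta\in\Theta}\pr_{\btheta}\{\cE(\hR_{N,i};\btheta)>e^{-\rho_iN}\}\to0\qquad(i=1,\ldots,r)
\label{eq:aim}
\end{equation}
as $N\to\infty$.

\hd{Theorem 2.} {\it
(a) If (\ref{eq:aim}) holds for some mechanisms and rules, even along a subsequence of $N$, then
\begin{equation}
\sum_{i=1}^r\frac{\rho_i-\rho_{i-1}}{\nu_i}\le\frac{2h(\gamma_0)}{p}.
\label{eq:budget}
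\end{equation}

(b) If the inequality in (\ref{eq:budget}) is strict, then (\ref{eq:aim}) holds for suitable rules and entropy-based mechanisms.}

\hd{Remark 3.} For a single sample size $n$, the supremum of the exponents $\rho$ for which $e^{-\rho n}$ is attainable in probability is $2h(\gamma_0)/p$. It does not depend on the separation of the classes or on their prior probabilities. If one mechanism must attain $e^{-\rho n}$ at each of $n=N,2N,\ldots,2^{r-1}N$, the supremum falls to $4h(\gamma_0)/\{p(r+1)\}$. In general, the sum in (\ref{eq:budget}) equals $\int_0^\infty\rho(\nu)\nu^{-2}d\nu$ for the step function that jumps to $\rho_i$ at $\nu_i$. This is the continuous form of (\ref{eq:series}).

\hd{Proof of Theorem 2(a).} Give $\btheta$ the uniform distribution on $\Theta$, and put $\eps_i=e^{-\rho_iN/2}$. For $i\ge1$, partition $\mathbb{R}^{p+1}$ into dyadic cubes with side in $[\eps_i,2\eps_i)$, and let $V_i$ be the cube containing $\bu(\btheta)$. Let $V_0$ be constant. Then $V_{i-1}$ is a function of $V_i$.

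At most $C\eps_i^{-p}$ cubes meet the unit sphere, and by Lemma 1(iii) each has probability at most $C\eps_i^p$. The Shannon entropy of $V_i$ is therefore $p\rho_iN/2+O(1)$. By Lemma 1(ii), the parameters at which a given rule has excess error rate at most $\eps_i^2$ correspond to a bounded number of cubes. So (\ref{eq:aim}) and Fano's inequality for lists show that the conditional entropy of $V_i$ given $W^{n_i}$ is $o(N)$. Hence
\begin{equation}
I(V_i;W^{n_i}\mid V_{i-1})\ge p(\rho_i-\rho_{i-1})N/2-o(N).
\label{eq:fano}
\end{equation}

Put $F_i(n)=n^{-1}I(\btheta;W^n\mid V_i)$. The records are independent and identically distributed given $\btheta$, so
$$I(\btheta;W_{n+1}\mid W^n,V_i)=I(\btheta;W_1\mid V_i)-I(W^n;W_{n+1}\mid V_i).$$
By exchangeability these increments are nonincreasing in $n$, and so is their average $F_i(n)$. The chain rule and (\ref{eq:fano}) give
$$F_{i-1}(n_i)-F_i(n_i)\ge\frac{p(\rho_i-\rho_{i-1})}{2\nu_i}-o(1).$$
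Summing over $i$, and using $F_i(n_i)\ge F_i(n_{i+1})$ and $F_r\ge0$, we find that
\begin{equation}
F_0(n_1)\ge\frac p2\sum_{i=1}^r\frac{\rho_i-\rho_{i-1}}{\nu_i}-o(1).
\label{eq:chain}
\end{equation}

It remains to bound $F_0(n_1)$ from above. Given $\eps>0$, divide $\Theta$ into a finite number $J$ of pieces, within each of which the Kullback--Leibler divergences between the laws of $(\bY,Z)$ are at most $\eps$. Then $n$ pairs $(\bY_j,Z_j)$ carry information at most $\log J+n\eps$ about $\btheta$. The indicators add at most their entropy, which is at most $nh(\gamma_0)$. Thus $F_0(n_1)\le h(\gamma_0)+o(1)$, and (\ref{eq:budget}) follows from (\ref{eq:chain}). \hfill$\square$

\hd{Proof of Theorem 2(b).} All limits in this proof are uniform in $\btheta$.

\medskip\noindent{\it The mechanism.} Choose $\gamma_1\in(0,\gamma_0)$ and $\lambda_i>0$ with $\sum\lambda_i<1$ such that
\begin{equation}
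p(\rho_i-\rho_{i-1})/2<\lambda_i\nu_ih(\gamma_1)\qquad(i=1,\ldots,r).
\label{eq:slack}
\end{equation}
Cut $[0,\infty)$ into intervals of length $\ell$, and cut each of them into $r$ pieces with lengths proportional to $\lambda_1,\ldots,\lambda_r$. Let $D_i$ be the union of the $i$th pieces. The density of $|d|$ has bounded variation, so $\pr\{|d|\in D_i\}=\lambda_i/\sum_l\lambda_l+O(\ell)$. Fix $\ell$ so small that the infimum of this probability over $\Theta$ exceeds $\lambda_i$ for each $i$.

Put $K_i=N^2e^{\rho_iN/2}$ and $\delta_i=N/K_i$ for $i\ge1$, and put $\delta_0=2$. Let $G(\phi)$ be 1 if $\phi$ modulo $2\pi$ lies in $[0,2\pi\gamma_1)$, and 0 otherwise. The mechanism is
$$Q_N(s)=G(K_i\log s)\qquad(s\in D_i,\ s>0),$$
with $Q_N(0)=0$.

Conditionally on $|d|\in D_i$, consider the pair of angles
\begin{equation}
\big(K_i\log|d|,\ K_i\log|\bv^T\bx|+\phi\big)\quad\mbox{modulo }2\pi .
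\label{eq:pair}
\end{equation}
We claim that its law tends to the uniform law on the torus, uniformly over $\phi$ and over $\bv\in\cU$ with $\delta(\bu,\bv)\ge\delta_i$. The indicator of $|d|\in D_i$ can be approximated arbitrarily well in $L^1(f_{\btheta})$ by a fixed smooth function of $d$ with bounded derivative. After this replacement, each nontrivial Fourier coefficient is an integral of the form in Lemma 2, with $A$ and $B$ integer multiples of $K_i$, not both zero. Then $\Lambda\ge K_i\delta_i=N$, so the coefficient tends to zero, and Weyl's criterion proves the claim. Taking $B=0$ shows in the same way that the first angle alone becomes uniform. In particular, $\gamma(\btheta)\to\gamma_1$, so the constraint on the missing proportion is met for large $N$.

\medskip\noindent{\it The classifier.} Let $\tilde\btheta\in\Theta$ minimize the supremum distance between the mixture distribution function and the empirical distribution function of $\by_1,\ldots,\by_{n_1}$. A mixture of two distinct normal distributions determines its parameters up to interchanging the components (Yakowitz and Spragins, 1968), and an interchange reverses the sign of $\bbeta$. By compactness and the Glivenko--Cantelli theorem, $\tilde\bbeta=\bbeta(\tilde\btheta)$ satisfies $\min|\tilde\bbeta\pm\bbeta|\to0$ in probability. Put
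$$\mathcal J_i=\{j\le n_i:|\bbeta^T\bx_j|\in D_i\},\qquad\tilde{\mathcal J}_i=\{j\le n_i:|\tilde\bbeta^T\bx_j|\in D_i\}.$$
When $\min|\tilde\bbeta\pm\bbeta|\le\eps$, an index can belong to just one of these sets only if $|\bbeta^T\bx_j|$ is within $\eps|\bx_j|$ of a cut point. The probability of the latter event tends to zero with $\eps$. Hence the two sets differ in $o_P(N)$ indices.

We construct $\hat\bv_1,\ldots,\hat\bv_r$ in turn. At stage $i$, a {\it candidate} is a pair $(\bv,\phi)$, where $\bv$ belongs to a fixed maximal $(NK_i)^{-1}$-separated subset of $\cU$ and $\phi\in\{2\pi k/N:0\le k<N\}$. The candidate predicts $m_j$ by
$$m_j'=G(K_i\log|\bv^T\bx_j|+\phi).$$
It is {\it eligible} if $i=1$ or $\delta(\bv,\hat\bv_{i-1})\le2\delta_{i-1}$. Select an eligible candidate with the fewest prediction errors on $\tilde{\mathcal J}_i$, and call its direction $\hat\bv_i$. Let $\hR_{N,i}$ be the oriented rule formed from $\hat\bv_i$. It uses only the first $n_i$ observations.

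\medskip\noindent{\it The error rate.} We show by induction that $\delta(\hat\bv_i,\bu)\le\delta_i$ with probability tending to one. For $i>1$, we work on the event that this holds at stage $i-1$.

Consider a candidate with $|\bv-\bu|\le(NK_i)^{-1}$ and with $\phi$ within $2\pi/N$ of $K_i\log|\bbeta|$ modulo $2\pi$. It is eligible. Whenever $|\bx_j|\le N|\bu^T\bx_j|$, its angle at $\by_j$ differs from the true angle by at most
$$\frac{2\pi}N+\frac{2|\bx_j|}{N|\bu^T\bx_j|}$$
for large $N$. The difference thus tends to zero in probability. Since the true angle becomes uniform, this candidate makes $o_P(N)$ errors on $\mathcal J_i$. The same is then true of the selected candidate.

All eligible candidates lie in the nonrandom set of candidates with $\delta(\bv,\bu)\le3\delta_{i-1}$. The size of this set is at most
\begin{equation}
CN(NK_i\delta_{i-1})^p=\exp\{p(\rho_i-\rho_{i-1})N/2+o(N)\}.
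\label{eq:count}
\end{equation}
Fix a member with $\delta(\bv,\bu)>\delta_i$, and condition on $\mathcal J_i$ and $(m_j)_{j\in\mathcal J_i}$. With probability tending to one, $|\mathcal J_i|\ge\lambda_i\nu_iN$ and the proportion of ones among these $m_j$ is $\gamma_1+o(1)$. This event does not depend on the candidate.

The predictions $m_j'$, $j\in\mathcal J_i$, are conditionally independent. By the claim about (\ref{eq:pair}), each is 1 with conditional probability $\gamma_1+o(1)$, whatever the value of $m_j$. So a given binary string that differs from $(m_j)_{j\in\mathcal J_i}$ in at most $\eps N$ places is predicted with probability at most
$$\exp\{-\lambda_i\nu_ih(\gamma_1)N+C\eps N+o(N)\}.$$
For small $\eps$, there are at most $\exp\{n_ih(\eps/\nu_i)\}$ such strings. By (\ref{eq:slack}), we can fix $\eps$ so that the product of these two bounds with (\ref{eq:count}) tends to zero. Hence, with probability tending to one, every eligible candidate with $\delta(\bv,\bu)>\delta_i$ makes more than $\eps N$ errors on $\mathcal J_i$ and is not selected. This completes the induction.

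By Lemma 3, with probability tending to one,
$$\cE(\hR_{N,i};\btheta)\le C\delta_i^2=CN^{-2}e^{-\rho_iN},$$
which gives (\ref{eq:aim}). \hfill$\square$

\section{Discussion}

The decomposition (\ref{eq:am}) shows that the missing-label indicators can more than repay the loss of the labels. Theorems 1 and 2 give the limit of this effect for two homoscedastic normal classes. In both theorems, mechanisms that depend only on the entropy match a lower bound valid for mechanisms that may use the whole feature vector, its label, and all the parameters. In Theorem 2, the gain is governed by the Shannon entropy of an indicator, which is bounded, rather than by its Fisher information, which is not.

The mechanisms constructed here are extremal examples and are not offered as descriptions of human experts. They oscillate rapidly, and the classifiers rely on exactly recorded features and exhaustive search. Some oscillation is unavoidable. If $Q$ has bounded variation, a translation of both classes by $\eps$ changes the law of a record by $O(\eps)$ in total variation, and the usual two-point argument then excludes faster than polynomial decay of the minimax excess error rate. Theorem 1(b) also shows that closeness of a mechanism to the logistic model, even in the uniform norm, does not confine the excess error rate to any power of $n$.

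Two questions about tuned mechanisms are left open. One is the case of equality in (\ref{eq:budget}). The other is the exact exponent of the {\it expected} excess error rate. Theorem 2(a) and Markov's inequality bound its maximum over $\Theta$ below by $\exp\{-2h(\gamma_0)n/p-o(n)\}$. We do not claim that this bound is attained, since rare large errors, which do not affect (\ref{eq:aim}), can dominate the expectation.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahfock, D. and McLachlan, G.J. (2020). An apparent paradox: a classifier based on a partially classified sample may have smaller expected error rate than that if the sample were completely classified. {\it Statistics and Computing} 30, 1779--1790. arXiv:1910.09189.
\item Albanese, A., Bl\"omer, J., Edmonds, J., Luby, M. and Sudan, M. (1996). Priority encoding transmission. {\it IEEE Transactions on Information Theory} 42, 1737--1744.
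\item Barak-Pelleg, D. and Berend, D. (2026). Power and limits of subset selection in statistical estimation. arXiv:2607.03391.
\item Bialek, W., Nemenman, I. and Tishby, N. (2001). Predictability, complexity, and learning. {\it Neural Computation} 13, 2409--2463.
\item Burnashev, M.V. and Kutoyants, Yu.A. (2001). On minimal $\alpha$-mean error parameter transmission over a Poisson channel. {\it IEEE Transactions on Information Theory} 47, 2505--2515.
\item Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. {\it Journal of the American Statistical Association} 70, 892--898.
\item Gallager, R.G. (1968). {\it Information Theory and Reliable Communication}. Wiley.
\item Kutoyants, Yu.A. (2009). On properties of estimators in non regular situations for Poisson processes. arXiv:0903.4613.
\item Lyu, Z. (2022). Analysis of estimating the Bayes rule for Gaussian mixture models with a specified missing-data mechanism. arXiv:2210.13785.
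\item Ma, Y., Nowak, R., Rigollet, P., Zhang, X. and Zhu, X. (2018). Teacher improves learning by selecting a training subset. {\it AISTATS}. arXiv:1802.08946.
\item O'Neill, T.J. (1978). Normal discrimination with unclassified observations. {\it Journal of the American Statistical Association} 73, 821--826.
\item Rubin, D.B. (1976). Inference and missing data. {\it Biometrika} 63, 581--592.
\item Setoudehtazangi, F. and McLachlan, G.J. (2026). Informative label missingness in multiclass classification: information geometry and excess risk. arXiv:2608.30561.
\item Stein, E.M. (1993). {\it Harmonic Analysis}. Princeton University Press.
\item Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. {\it Theory of Probability and Its Applications} 16, 264--280.
\item Wang, Y.-G., Wu, J. and McLachlan, G.J. (2026). Learning from uncertainty-dependent missing labels for semi-supervised classification. arXiv:2608.23960.
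\item Yakowitz, S.J. and Spragins, J.D. (1968). On the identifiability of finite mixtures. {\it Annals of Mathematical Statistics} 39, 209--214.
\item Yan, S., Chaudhuri, K. and Javidi, T. (2016). Active learning from imperfect labelers. {\it Advances in Neural Information Processing Systems} 29. arXiv:1610.09730.
\end{list}}

\appendix
\section*{Appendix}

The proofs of Lemmas 1 and 2 use the following estimate. For every unit vector $\bzeta\in\mathbb{R}^{p+1}$, $k\ge1$, and $s>0$,
\begin{equation}
{\rm vol}\{\by:|\by|<k,\ |\bzeta^T\bx|\le s\}\le Ck^ps .
\label{eq:slab}
\end{equation}
If the last $p$ coordinates of $\bzeta$ have norm at least $1/(4k)$, the set lies in a slab of width $8ks$. Otherwise $|\bzeta^T\bx|>1/2$ throughout the ball, so the set is empty unless $s>1/2$, in which case the bound is immediate.

\subsection*{Proof of Lemma 1}

(i) Put $\eps=|\bv-\bu|$. Where $R_{\bv}$ and $R_{\bu}$ disagree, $|\bu^T\bx|\le\eps|\bx|$. On the shell $k-1\le|\by|<k$, this set has volume at most $Ck^{p+1}\eps$ by (\ref{eq:slab}), and the integrand in (\ref{eq:excess}) is at most $Ck\eps e^{-c(k-1)^2}$ on it. Summing over $k$ gives the result.

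(ii) Write $\bu'=\bu(\btheta')$. Wherever the two Bayes' rules disagree, $R$ disagrees with one of them. Hence, for any fixed ball $\mathcal O$, the sum of the excess error rates is at least a constant multiple of
\begin{equation}
\int_{\mathcal O\cap\{(\bu^T\bx)(\bu'^T\bx)<0\}}\min(|\bu^T\bx|,|\bu'^T\bx|)\,d\by .
\label{eq:wedge}
\end{equation}
Suppose that the ratio of this sum to $|\bu-\bu'|^2$ tends to zero along some sequence of rules and parameters. We may assume that the directions $\bu_k$ and $\bu_k'$ converge. If their limits differ, the limiting Bayes' rules disagree on an open set, and (\ref{eq:wedge}) is bounded away from zero for a suitable ball. This is a contradiction.

Otherwise both tend to some $\bu$. With $\eps_k=|\bu_k'-\bu_k|$, we may assume that $(\bu_k'-\bu_k)/\eps_k$ tends to a unit vector $\bzeta$ orthogonal to $\bu$. The vectors $\bx$ with $\bu^T\bx=0$ span the orthogonal complement of $\bu$, so one of them has $\bzeta^T\bx\ne0$. Suppose that the sign is positive, the other case being symmetric. On a small ball $\mathcal O$ about the corresponding point $\by$, we have $(\bu_k'-\bu_k)^T\bx\ge3c_1\eps_k$ for some $c_1>0$ and all large $k$. The points of $\mathcal O$ with $-2c_1\eps_k\le\bu_k^T\bx\le-c_1\eps_k$ have volume at least $c\eps_k$, and they satisfy $\bu_k'^T\bx\ge c_1\eps_k$. So (\ref{eq:wedge}) is at least $c\eps_k^2$, again a contradiction.

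(iii) With $\pi_1$ and $\bSigma$ fixed, $\bbeta_1$ can be varied freely through $\bmu_1-\bmu_2$. As $\bbeta_1\ne\bm0$, the intercept $\beta_0$ can be varied freely through $\bmu_1+\bmu_2$. Hence $\btheta\mapsto\bu(\btheta)$ is a smooth submersion into the $p$-dimensional sphere. The bound follows on covering $\Theta$ by finitely many relatively compact charts in which this map is a coordinate projection. \hfill$\square$

\subsection*{Proof of Lemma 2}

By symmetry, we may assume that $|A|\ge|B|$ and that $\delta=\delta(\bu,\bv)=|\bu-\bv|\le\sqrt2$. Let $\bm e\in\mathbb{R}^p$ be the unit vector in the direction of the last $p$ coordinates of $\bu$. Denote by $a$ and $a'$ the derivatives of $\bu^T\bx$ and $\bv^T\bx$ along $\bm e$. Then $c\le a\le1$ and $|a-a'|\le\delta$. The phase $\Phi=A\log|\bu^T\bx|+B\log|\bv^T\bx|$ has derivative along $\bm e$ given by
$$\Phi'=\frac{\bzeta^T\bx}{(\bu^T\bx)(\bv^T\bx)},\qquad\bzeta=Aa\bv+Ba'\bu .$$
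The component of $\bzeta$ orthogonal to $\bu$ has length at least $|A|a\delta/\sqrt2$. Also,
$$\bzeta=(A+B)a\bu+Aa(\bv-\bu)+B(a'-a)\bu ,$$
so that $|\bzeta|\ge c|A+B|-2|A|\delta$. Together these bounds give $|\bzeta|\ge c\Lambda$.

Let $\mathcal F=\{\by:|\bzeta^T\bx|\le\Lambda^{-1/2}|\bzeta||\bx|^2\}$. Applying (\ref{eq:slab}) on each shell $k-1\le|\by|<k$ and summing, we obtain $\int_{\mathcal F}|g|\le C\Gamma\Lambda^{-1/2}$. Outside $\mathcal F$,
$$|\Phi'|\ge|\bzeta^T\bx|/|\bx|^2\ge c\Lambda^{1/2}.$$
On almost every line parallel to $\bm e$, the function $\Phi'$ is rational of degree at most two, and $\mathcal F$ is defined by quadratic inequalities. Apart from finitely many points, the part of the line outside $\mathcal F$ therefore splits into a bounded number of intervals on which $\Phi'$ is continuous and monotone.

Van der Corput's lemma (Stein, 1993, Chapter VIII, Section 1.2) states that if $\Phi'$ is monotone and $|\Phi'|\ge\lambda$ on an interval, then the integral of $ge^{\ii\Phi}$ over it has modulus at most $C\lambda^{-1}(\sup|g|+\int|g'|)$. For the line through a point $\by_\perp$ orthogonal to $\bm e$, this gives the bound $C\Gamma\Lambda^{-1/2}e^{-c_0|\by_\perp|^2}$. Integration over $\by_\perp$ completes the proof. \hfill$\square$

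\subsection*{Proof of Lemma 3}

Since $E(2Z-1\mid\by)=\tanh(d/2)$ and the density of $d$ is bounded, for a small fixed $\eps>0$ we have
$$ES(\bu)=E\{(1-q)|\tanh(d/2)|\}\ge\tanh(\eps/2)(1-\bar\gamma-C\eps)=:2c_2>0 .$$
By (\ref{eq:excess}) and Lemma 1(i),
$$ES(\bu)-ES(\bv)\le2\cE(R_{\bv};\btheta)\le C|\bv-\bu|^2 .$$
There is thus a constant $\delta_*>0$ such that $ES(\bv)\ge c_2$ whenever $|\bv-\bu|\le\delta_*$.

The summand in $S(\bv)$ is a difference of indicators of sets from classes of finite Vapnik--Chervonenkis dimension. The inequality of Vapnik and Chervonenkis (1971) therefore shows that $\sup_{\bv}|S(\bv)-ES(\bv)|<c_2$ with probability at least $1-Ce^{-cn}$. On this event, as $S(-\bv)=-S(\bv)$, the oriented rule uses whichever of $\pm\bv$ is nearer to $\bu$ whenever $\delta(\bu,\bv)\le\delta_*$. Lemma 1(i) then applies. For $\delta(\bu,\bv)>\delta_*$, the bound holds because an excess error rate is at most one. \hfill$\square$

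\end{document}
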